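# Adaptive Observation of Linear Time-Varying Systems with Smooth but Unmodelled Parameters and Perturbations: Exact Convergence by Probing and Optimal Noise Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive observation of a perturbed single-input single-output linear time-varying (LTV) plant of order $n$ in observer form, with no generator assumed for its parameters or its perturbation. The perturbation has a bounded Hölder norm of order $\beta$, and the parameters of the $i$-th state equation one of order $\beta+n-i$. We add $n$ probing sinusoids to a smooth control input.

Suppose that $\beta>n$ and that the controllability determinant does not degenerate on intervals. Then one finite-dimensional observer, depending only on $n$, recovers the parameters and the perturbation with vanishing error from noise-free data. It also recovers the state, if the state is bounded or the determinant stays away from zero. The probing has vanishing amplitude and growing frequency. For $\beta\le n$, no bounded input makes this possible.

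Under output noise of size $\varepsilon$, with bounded state and determinant away from zero, fixed frequencies give errors that are explicit powers of $\varepsilon$. For the perturbation the error is of order $\varepsilon^{(\beta-n)/(\beta+n)}$. The exponents for the perturbation, the unmeasured states and the system matrix are optimal among all deterministic causal strategies with a given input bound.

## 1 Introduction

Estimating the state of a disturbed plant with drifting parameters is a basic task in adaptive control and output regulation. Exact solutions usually rest on internal models. Each unknown signal is taken to be the output of a finite-dimensional generator, so that only constants remain to be found. Pyrkin, Bobtsov, Ortega and Isidori [1] follow this route for LTV plants in observer form, and leave nonlinear exosystems for future work.

Behind that problem lies the question of how much must be known about the generators at all. We show that smoothness of their outputs is enough, provided the plant can be probed. Our setting is the following.

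- **C1** The plant has the form used in [1], and its order $n$ is known.
- **C2** Its $2n$ parameters and its perturbation are arbitrary signals with finitely many bounded derivatives. They need not vary slowly.
- **C3** The input and one state component are measured.
- **C4** A small probing signal may be added to a smooth control input, and the plant satisfies a controllability condition.
- **C5** The current values of the state, the parameters and the perturbation are to be reconstructed.

Three hypotheses of [1] are thereby removed:

- known linear dynamics for the parameters;
- a linear exosystem of known order for the perturbation;
- excitation of an overparameterized regressor.

In return we require C4 and the boundedness in C2. Bounded trajectories of unknown smooth nonlinear exosystems, of any dimension, are covered.

There are three main results. With $\beta$ the smoothness index of Assumption A1 below, Proposition 3 gives exact convergence from noise-free data for $\beta>n$. For the state, this needs boundedness or uniform controllability. Proposition 4 shows that exact convergence is impossible with bounded inputs for $\beta\le n$. Proposition 5 gives the minimax noise exponents on classes of uniformly controllable plants with bounded state. Its lower bounds also apply to inputs chosen by feedback.

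Earlier exact observers for time-varying parameters, including [2] and the recent algebraic design [3], keep a parameter generator. Estimators for general variations, such as [4], assume an exciting regressor and guarantee a residual set. The perturbation annihilation scheme of [5] treats constant parameters, under excitation and independence conditions. To our knowledge, the threshold $\beta=n$ and the noise exponents are new.

Several of our tools are known. The response of an LTV system to a sinusoid goes back to Zadeh [6], and multisines have been used to fit parametric LTV models [7]. Miller [8] uses fast probing to control rapidly varying minimum-phase plants, and Combes et al. [9] use it to create virtual outputs. We also use the swapping lemma [10], the mixing step of dynamic regressor extension and mixing (DREM) [11], high-gain differentiation [12], and the two-point argument of optimal recovery [13].

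Two steps are specific to this paper. The first is a square linear regression for the instantaneous coefficients, whose determinant approximates the controllability determinant. Its excitation is therefore proved and need not be assumed. The second is a family of almost indistinguishable plants that matches the errors of the observer.

Section 2 states the problem, Section 3 derives the regression, and Section 4 presents the observer. Section 5 proves the lower bounds. Sections 6–8 give a design summary, an example and conclusions. The lemmata are in the appendices.

**Notation.** We write $D=d/dt$, $\iota=\sqrt{-1}$ and $\tilde q=\hat q-q$. The vector $\mathbf e_i$ is the $i$-th basis vector, and $\mathbf 1_{k=l}$ is an indicator. For $\sigma>0$, let $m$ be the largest integer strictly below $\sigma$, and set
$$\|f\|_\sigma:=\sum_{l\le m}\sup|f^{(l)}|+\sup_{t\ne\tau}\frac{|f^{(m)}(t)-f^{(m)}(\tau)|}{|t-\tau|^{\sigma-m}},\qquad \|f\|_0:=\sup|f|.$$
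A *filter* is a stable, strictly proper rational function $G(s)$ with complex coefficients. If $g$ is its impulse response, then
$$G_h[f](t):=\int_0^{t/h}g(\tau)f(t-h\tau)\,d\tau$$
is the output of $G(hD)$ from zero initial state. We omit the subscript when the time scale is $h$.

## 2 Problem Formulation

Consider the plant
$$\dot x=F(t)x+B(t)u+\mathbf e_n\delta(t),\qquad y=x_1,\qquad F(t):=A+\theta(t)\mathbf e_1^\top, \tag{1}$$
where $A$ is the $n\times n$ upper shift matrix. With $x_{n+1}:=\delta$, this reads $\dot x_i=x_{i+1}+\theta_iy+B_iu$. The signals $\theta,B,\delta$ and the initial state are unknown. We measure $u$ and $y_\nu=y+\nu$, where $\nu$ is any measurable signal with $|\nu|\le\varepsilon$.

Our observers use the input
$$u(t)=u_c(t)+2\rho\sum_{k=1}^n\cos(kt/h),\qquad \rho,h\in(0,1], \tag{2}$$
where $u_c$ is the control signal, possibly zero.

**Assumption A1** [Smoothness] For some $\beta>0$ and $L\ge1$, the norms
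$$\|\theta_i\|_{\beta+n-i},\quad\|B_i\|_{\beta+n-i}\quad(1\le i\le n),\qquad\|\delta\|_\beta,\qquad\|u_c\|_{\beta+n-1}$$
are at most $L$.

For $\beta>n$, define the controllability matrix of Silverman and Meadows [14] by
$$R_0:=B,\qquad R_{m+1}:=FR_m-\dot R_m,\qquad R:=[R_0\ \cdots\ R_{n-1}]. \tag{3}$$
Then $\|R_m\|_{\beta-m}$ is finite for $m\le n$. In particular, $\det R$ is Lipschitz. We use one of two conditions, the second of which implies the first.

**Assumption A2** [No degeneration on intervals] For every $\ell>0$,
$$\liminf_{t\to\infty}\ \max_{[t-\ell,t]}|\det R|>0.$$

**Assumption A3** [Uniform controllability] $|\det R(t)|\ge\lambda$ for all $t$, for some $\lambda\in(0,1]$.

The goal is to estimate $x(t)$, $\theta(t)$, $B(t)$ and $\delta(t)$ causally.

**Remark 1.** If $(\theta,B,\delta)=q(w)$ and $\dot w=s(w)$, with $q,s$ smooth and $w$ bounded, these signals satisfy A1 for every $\beta$. Assumption A2 allows repeated loss of controllability. For a periodic plant, it only says that $\det R$ vanishes on no interval.

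In Sections 3 and 4, $N\ge\beta+n$ is a fixed integer, and $C$ denotes constants depending only on $n,N,\beta,L$.

## 3 Reducing the Observation Problem to an Instantaneous Regression

Define $a=\mathrm{col}(a_0,\dots,a_{n-1})$ by the operator identity $\sum_ja_jD^j=\sum_iD^{n-i}\circ\theta_i$. The Leibniz rule gives
$$a_j=\sum_{i=1}^{n-j}\binom{n-i}{j}\theta_i^{(n-i-j)},\qquad
\theta_i=\sum_{r=0}^{i-1}(-1)^r\binom{n-i+r}{r}a_{n-i+r}^{(r)}. \tag{4}$$
Define $b$ from $B$ in the same way. These are the coefficients of the input–output equation of (1), and $\|a_j\|_{\beta+j}+\|b_j\|_{\beta+j}\le C$.

For $|k|\le n$, Hermite interpolation gives a unique polynomial $q_k$ of degree below $(2n+1)N$ such that
$$G_k(s):=\frac{q_k(s)}{(s+1)^{(2n+1)N+n}}=\mathbf 1_{k=l}+O\big((s-\iota l)^N\big)\quad\text{as }s\to\iota l,\quad |l|\le n. \tag{5}$$
Each $G_k$ has relative degree at least $n+1$. Hence the signals
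$$y_{kj}:=h^{-j}(s^jG_k)[y_\nu],\qquad u_{kj}:=h^{-j}(s^jG_k)[u],\qquad 0\le j\le n, \tag{6}$$
are available without differentiation. Let $\mathbf y_k$ and $\mathbf u_k$ collect those with $j<n$.

Put $s_k:=\iota k/h$ and $v_k(t):=e^{s_kt}$. For each $j$, define $c_{mj}(t)$ by the Vandermonde system
$$\sum_{m=-n}^{n-1}c_{mj}\,s_k^m=\frac{y_{kj}}{\rho v_k},\qquad 0<|k|\le n. \tag{7}$$
Its solution is unique. It is real, because the equations for $k$ and $-k$ are conjugate. With indices $0\le m,j<n$, set
$$\Omega:=[c_{-1-m,j}],\qquad \mathbf Y:=[c_{-1-m,n}],\qquad \Omega_+:=[c_{mj}],\qquad \mathbf Y_+:=[c_{mn}]. \tag{8}$$

**Proposition 1.** *Consider (1), (2) under A1 with $\beta>n$. Let $t\ge\sqrt h$, let $M\ge1$ bound $|x|$ on $[0,t]$, and put*
$$d:=\frac{Mh^{\beta-n}+\varepsilon h^{-2n}}{\rho},\qquad d':=d+\frac{Mh}{\rho}. \tag{9}$$
*At time $t$ the following hold.*

*(i) The regression errors satisfy*
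$$|\mathbf Y-\Omega a|+|\mathbf Y_+-\Omega_+a-b|+|y_{0n}-a^\top\mathbf y_0-b^\top\mathbf u_0-\delta|\le Cd.$$

*(ii) If $d'\le1$, then $|\Omega|+|\Omega_+|\le C$, $|\mathbf y_0|+|\mathbf u_0|\le CM$, and*
$$|\det\Omega-\det R|\le Cd'.$$

*Proof.* Here $O(h^\sigma)$ denotes a quantity bounded by $CMh^\sigma$. We use the classes $\mathcal S^\sigma_\Lambda$ and Lemma 1 of Appendix A. Unless stated otherwise, $\Lambda=\{-n,\dots,n\}$ and the subscript is dropped. In Steps 1–3 we take $\nu=0$.

*Step 1: the output is concentrated near the probing frequencies and zero.* Lemma 1(a,b) gives $u\in\mathcal S^{\beta+n-1}$ and $\delta\in\mathcal S^\beta$. We claim that, for every integer $q\ge0$,
$$x_i\in\mathcal S^{\min(q,\,\beta+n+1-i)},\qquad 1\le i\le n.$$
For $q=0$ this is boundedness. If it holds for $q$, then (1) and Lemma 1(b) give $\dot x_i\in\mathcal S^{\min(q,\beta+n-i)}$. Lemma 1(c) then gives the claim for $q+1$. In particular, $y\in\mathcal S^{\beta+n}$.

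*Step 2: filtering the state equations.* Use $x_{i+1}=\dot x_i-\theta_iy-B_iu$ and (A.2) repeatedly. For $0\le j\le n$ this gives
$$G_k[x_{j+1}]=y_{kj}-\sum_{i=1}^jh^{i-j}(s^{j-i}G_k)[\theta_iy+B_iu]+O(h^\beta).$$
Apply Lemma 1(d) to the $i$-th term, with $\sigma=\beta+n-i$ and $r=j-i$. The resulting error is $O(h^{\beta+n-j})$, so
$$G_k[x_{j+1}]=y_{kj}-\sum_{i=1}^j\sum_{l=0}^{j-i}\binom{j-i}{l}\Big(\theta_i^{(j-i-l)}y_{kl}+B_i^{(j-i-l)}u_{kl}\Big)+O(h^\beta).$$
For $j=n$, equation (4) and Lemma 1(e) turn this into
$$y_{kn}=a^\top\mathbf y_k+b^\top\mathbf u_k+\mathbf 1_{k=0}\,\delta+O(h^\beta). \tag{10}$$
The equations with $j<n$ read
$$G_k[x]=U\mathbf y_k-W\mathbf u_k+O(h^\beta). \tag{11}$$
The matrices $U(t)$ and $W(t)$ are bounded by $C$ and do not depend on $k$ or $h$. Moreover, $U$ is lower triangular with unit diagonal. Finally, (A.1) and Lemma 1(e) give, for $j<n$,
$$u_{0j}=u_c^{(j)}+O(h^\beta),\qquad u_{kj}=\rho v_ks_k^j+O(h^\beta)\quad(k\ne0). \tag{12}$$

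*Step 3: the oscillating part of the state.* Define
$$\xi:=x-\rho\sum_{0<|k|\le n}\ \sum_{m=0}^{n-1}s_k^{-m-1}R_mv_k.$$
By (3),
$$(D-F)\big(s_k^{-m-1}R_mv_k\big)=\big(s_k^{-m}R_m-s_k^{-m-1}R_{m+1}\big)v_k.$$
The sum over $m$ telescopes, which leaves
$$\dot\xi=F\xi+Bu_c+\mathbf e_n\delta+\rho\sum_{0<|k|\le n}s_k^{-n}R_nv_k.$$
The last term is uniformly $O(h^n)$.

Now apply Lemma 1(a–c) with $\Lambda=\{0\}$. If $\xi\in\mathcal S^q_{\{0\}}$ with $q\le n$, then $\dot\xi\in\mathcal S^q_{\{0\}}$, and so $\xi\in\mathcal S^{q+1}_{\{0\}}$. Starting from $q=0$, we reach $\xi\in\mathcal S^{n+1}_{\{0\}}$. For $k\ne0$ the filter $G_k$ vanishes to order $N$ at zero, so $G_k[\xi]=O(h^{n+1})$.

Treating each $R_mv_l$ by Lemma 1(e), with $\sigma=\beta-m$, we obtain
$$G_k[x]=\rho v_k\sum_{m=0}^{n-1}s_k^{-m-1}R_m+O(h^{n+1}),\qquad k\ne0.$$
Together with (11) and (12), this yields, for $k\neq0$,
$$\mathbf y_k=\rho v_kU^{-1}\Big[R\,\mathrm{col}(s_k^{-1},\dots,s_k^{-n})+W\,\mathrm{col}(1,\dots,s_k^{n-1})\Big]+O(h^{\beta})+O(h^{n+1}). \tag{13}$$

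*Step 4: comparing coefficients.* Noise changes each $y_{kj}$ by at most $C\varepsilon h^{-n}$. In the unknowns $c_{mj}h^{-m}$, system (7) has a constant matrix. A change of size $\mu$ in the $y_{kj}$ therefore changes each $c_{mj}$ by at most $C\mu/(\rho h^n)$.

Insert (12) into (10) for $k\ne0$. Comparing the negative powers of $s_k$ gives the first estimate in (i), and comparing the nonnegative powers gives the second. The third is (10) with $k=0$.

The same comparison in (13) gives
$$|\Omega^\top-U^{-1}R|+|\Omega_+^\top-U^{-1}W|\le Cd'.$$
Since $\det U=1$, the claims on $\Omega$ and $\Omega_+$ follow. The bounds on $\mathbf u_0$ and $\mathbf y_0$ follow from (12), (11) and $\varepsilon h^{-n}\le d\le1$. ∎

## 4 Adaptive State Observer with an Instantaneous DREM Estimator

Choose a threshold $\lambda\in(0,1]$ and a second time scale $H\in(0,1]$. Let $\mathrm{sat}$ clip each component to $[-1/H,1/H]$. With $\Delta:=\det\Omega$, the mixing step gives
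$$\hat a:=\mathrm{sat}\left(\frac{\Delta\,\mathrm{adj}\{\Omega\}\,\mathbf Y}{\max\{\Delta^2,\lambda^2/4\}}\right),\qquad
\hat b:=\mathrm{sat}(\mathbf Y_+-\Omega_+\hat a),\qquad
\hat\delta:=y_{0n}-\hat a^\top\mathbf y_0-\hat b^\top\mathbf u_0. \tag{14}$$
The derivatives in (4) are estimated on the scale $H$:
$$\begin{bmatrix}\hat\theta_i\\ \hat B_i\end{bmatrix}:=\sum_{r=0}^{i-1}(-1)^r\binom{n-i+r}{r}H^{-r}\,(s^rG_0)_H\begin{bmatrix}\hat a_{n-i+r}\\ \hat b_{n-i+r}\end{bmatrix}. \tag{15}$$
The state estimate is $\hat x:=\mathrm{col}(z_1,\dots,z_n)$, where $z(0)=0$ and
$$\dot z_i=z_{i+1}+\hat\theta_iy_\nu+\hat B_iu+\binom Ni H^{-i}(y_\nu-z_1),\qquad 1\le i\le N. \tag{16}$$
Here $z_{N+1}:=0$, and parameters and their estimates with index $i>n$ are zero.

**Proposition 2.** *Consider (1), (2) under A1 with $\beta>n$. There is $H_0\in(0,1]$, depending only on $n,N,\beta,L$, with the following property. Let $t\ge3\sqrt H$, let $M\ge1$ bound $|x|$ on $[0,t]$, and suppose*
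$$H\le H_0,\qquad d\le\lambda H^{\beta+n-1},\qquad Mh/\rho\le\lambda H. \tag{17}$$
*Then $|\Delta-\det R|\le\lambda/2$ on $[\sqrt H,t]$. If also $|\det R|\ge\lambda$ on $[t-2\sqrt H,t]$, then at time $t$*
$$|\tilde\theta_i|+|\tilde B_i|\le CH^{\beta+n-i},\qquad|\tilde x_i|\le CMH^{\beta+n+1-i},\qquad|\tilde\delta|\le CMH^{\beta+n-1}. \tag{18}$$

*Proof.* Conditions (17) imply
$$h\le H,\qquad d'\le2\lambda H,\qquad \varepsilon\le dh^{2n}\le H^{\beta+n}.$$
So Proposition 1 applies on $[\sqrt H,t]$, and it gives the first claim when $H_0$ is small. We also take $H_0$ so small that the true $a$ and $b$ lie within the saturation limits. Clipping then cannot increase an error.

*Coefficients and perturbation.* On $[t-2\sqrt H,t]$ we have $|\Delta|\ge\lambda/2$, and therefore $\hat a=\mathrm{sat}(\Omega^{-1}\mathbf Y)$. By Proposition 1,
$$|\tilde a|+|\tilde b|\le Cd/\lambda\le CH^{\beta+n-1}$$
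on this interval. The bound on $\tilde\delta$ follows from the same proposition.

*Parameters.* Lemma 1(e), on the scale $H$, gives
$$\big|H^{-r}(s^rG_0)_H[a_{n-i+r}]-a_{n-i+r}^{(r)}\big|\le CH^{\beta+n-i}.$$
It remains to bound $H^{-r}(s^rG_0)_H[\tilde a]$ at a time $\tau\in[t-\sqrt H,t]$. Since $r\le i-1$, the interval $[\tau-\sqrt H,\tau]$ contributes at most $CH^{\beta+n-i}$. At earlier times $|\tilde a|\le C/H$, and the corresponding tail of the impulse response is smaller than every power of $H$. The same holds for $b$. By (4), the first bound in (18) is valid on all of $[t-\sqrt H,t]$.

*State.* Let $\pi$ be the Taylor polynomial of $\delta$ at $t$, of the largest degree below $\beta$. Then $\pi^{(N-n)}=0$ and $|\pi(\tau)-\delta(\tau)|\le L|t-\tau|^\beta$. Put
$$e_i:=H^{i-1}(z_i-x_i)\quad(i\le n),\qquad e_i:=H^{i-1}\big(z_i-\pi^{(i-n-1)}\big)\quad(i>n).$$
From (1) and (16),
$$H\dot e=A_Ke+w+\mathbf e_nH^n(\pi-\delta),\qquad w_i=H^i(\tilde\theta_iy+\tilde B_iu+\hat\theta_i\nu)+\binom Ni\nu,$$
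where $A_K$ is constant, with characteristic polynomial $(s+1)^N$.

On $[t-\sqrt H,t]$ we have $|w|\le CMH^{\beta+n}$. Before that, $|w|\le CM$, because saturation gives $|\hat\theta_i|+|\hat B_i|\le CH^{-i}$. Also $|e(0)|\le CM(1+t)^\beta$.

In the variation-of-constants formula for $e(t)$, the initial error and the early part of $w$ contribute at most $CMH^{\beta+n}$, by exponential decay. The last forcing term contributes at most
$$CH^n\int_0^\infty e^{-\tau/2}(H\tau)^\beta d\tau\le CH^{\beta+n}.$$
Hence $|e(t)|\le CMH^{\beta+n}$, which is the bound on $\tilde x$. ∎

Define
$$\kappa:=\frac{\beta-n}{\beta+n},\qquad\kappa_i:=\kappa\,\frac{\beta+n-i}{\beta+n-1}.$$

**Corollary 1.** *Assume A1 with $\beta>n$, A3, and $|x|\le M$ with $M\geq1$ fixed. Fix $\rho$ and take*
$$h=\varepsilon^{1/(\beta+n)},\qquad H=(d/\lambda)^{1/(\beta+n-1)}.$$
*Then, as $\varepsilon\to0$ and uniformly in $t\ge3\sqrt H$,*
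$$\tilde\delta=O(\varepsilon^\kappa),\qquad\tilde\theta_i,\ \tilde B_i=O(\varepsilon^{\kappa_i})\ \ (i\le n),\qquad\tilde x_{i+1}=O(\varepsilon^{\kappa_i})\ \ (1\le i<n).$$
*The constants depend only on $n,N,\beta,L,M,\lambda,\rho$.*

*Proof.* Here $d=(M+1)\varepsilon^\kappa/\rho$, $H\to0$ and $h/H\to0$. So (17) holds for small $\varepsilon$, and (18) applies. ∎

For exact convergence we let the time scales shrink. Take $N=2n+1$. On the $r$-th *epoch* $[r-1,r]$, $r=1,2,\dots$, restart the probe and the observer with time origin $r-1$ and
$$\rho=\lambda=1/r,\qquad H=H_r:=e^{-r^2},\qquad h=e^{-r^3}. \tag{19}$$
Call a time $t$ in this epoch *accepted* if $t\ge r-1+3\sqrt{H_r}$ and $|\Delta(t)|\ge2/r$. The observer reports the estimates computed at the latest accepted time, or zero if there is none. This design uses no prior information other than $n$.

**Proposition 3.** *Let $\nu=0$, and assume A2 and A1 for some $\beta>n$ and some $L$. For every initial state, the reported estimates satisfy*
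$$\tilde\theta(t)\to0,\qquad\tilde B(t)\to0,\qquad\tilde\delta(t)\to0.$$
*If $x$ is bounded, or if A3 holds, then also $\tilde x(t)\to0$.*

*Proof.* Lowering $\beta$ if necessary, assume $\beta\le n+1$, so that $N\ge\beta+n$. The coefficients and inputs of (1) are bounded. Hence $M_r:=1+\max_{[0,r]}|x|$ grows at most exponentially, and (17) holds on every late epoch.

At a late accepted time $t$, Proposition 2 gives $|\det R(t)|\ge3/(2r)$. Since $\det R$ is Lipschitz, $|\det R|\ge1/r$ on $[t-2\sqrt{H_r},t]$. By (18), all four errors at time $t$ are at most $CM_rH_r$, which tends to zero.

Let $t^*$ be the latest accepted time not exceeding $t$. We show that $t-t^*\to0$. Fix $\ell<1/4$. For large $t$, the interval $[t-3\ell,t]$ contains a subinterval of length $\ell$ that avoids the initial parts $[r-1,r-1+3\sqrt{H_r}]$ of the epochs. By A2, this subinterval contains a point where $|\det R|\ge3/r$, once $t$ is large. That point is accepted, so $t-t^*\le3\ell$.

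The signals $\theta,B,\delta$ are Lipschitz, and so is $x$ when it is bounded. Their changes over $[t^*,t]$ therefore tend to zero.

Under A3, every late time outside the initial parts is accepted. Thus $t-t^*\le3\sqrt{H_r}$ and $|x(t)-x(t^*)|\le CM_r\sqrt{H_r}\to0$. ∎

**Remark 2.** The fast growth in (19) accommodates unstable plants. When $x$ is bounded, the same proof works for epochs of any lengths at least one. The probing frequency may then grow as slowly in time as desired.

## 5 Limits of Adaptive Observation

In this section the input need not have the form (2).

**Proposition 4.** *Let $u$ be any bounded measurable input, and let $x$ be a solution of (1).*

*(i) Let $\theta,B,\delta$ be constant and $F$ Hurwitz. There are constant $\theta'\ne\theta$ and $B'$, a perturbation $\delta'$ and an initial state that produce the same output from $u$, with*
$$|\theta'-\theta|+|B'-B|+\|\delta'-\delta\|_n$$
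*arbitrarily small. If $\|u\|_\sigma<\infty$, the last norm can be replaced by $\|\delta'-\delta\|_{n+\sigma}$.*

*(ii) Let $\theta,B,\delta$ be $C^\infty$, with $\det R\equiv0$ on an open interval $J$. There are $C^\infty$ signals $\theta'\not\equiv\theta$, $B'$ and $\delta'$, equal to the original ones outside $J$, that produce the same output from $u$.*

*Proof.* (i) Choose $p_0\ne0$ orthogonal to $B,FB,\dots,F^{n-2}B$, and put $\eta:=p_0^\top x$. For $j<n$, the derivative $\eta^{(j)}$ equals $p_0^\top F^jx$ plus a constant. Since $x$ and $\dot x$ are bounded, $\|\eta\|_n<\infty$. If $\|u\|_\sigma<\infty$, then (1) gives $\|x\|_{\sigma+1}<\infty$, and so $\|\eta\|_{n+\sigma}<\infty$. Apply Lemma 2 of Appendix B with $p=\gamma p_0$, for a small constant $\gamma>0$.

(ii) Let $q<n$ be the largest integer such that $R_0,\dots,R_{q-1}$ are independent somewhere in $J$. Take a subinterval $J'$ on which they are independent. There $R_q$ is a linear combination of them, with smooth coefficients.

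Let $p_0\ne0$ solve $\dot p_0=-F^\top p_0$ and be orthogonal to these $q$ vectors at one point of $J'$. We have $D(p_0^\top R_m)=-p_0^\top R_{m+1}$. The functions $p_0^\top R_m$, $m<q$, thus solve a homogeneous linear system and vanish on $J'$. Hence $p_0^\top B=0$ there. This also holds when $q=0$, since then $B=0$ on $J$.

It follows that $D(p_0^\top x)=p_0^\top\mathbf e_n\delta$, so $p_0^\top x$ is smooth on $J'$. Apply Lemma 2 with $p=cp_0$, where $c$ is a smooth bump supported in $J'$. ∎

By part (i), when $\beta\le n$ no bounded input allows exact parameter convergence, even for controllable time-invariant plants and without noise. When $\beta>n$, the same is true of every input with $\|u\|_{\beta-n}<\infty$. Thus Proposition 3 cannot hold with fixed probing frequencies. Part (ii) shows that a controllability condition is needed for identifiability.

We now turn to noise. Let $\mathcal P$ be the set of plants $(\theta,B,\delta,x(0))$ that satisfy A1 and A3, and whose state obeys $|x|\le L$ for every input with $|u|\le1$. A *strategy* is a deterministic causal rule that computes, from $y_\nu$, the estimates and an input with $|u|\le1$. We only require that the closed loop have a unique solution. Its memory is unrestricted, and it may use $\beta,L,\lambda,\varepsilon$.

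For a signal $q$, define the minimax error
$$\mathcal E_q(\varepsilon):=\inf_{\text{strategies}}\ \sup_{\mathcal P,\ |\nu|\le\varepsilon}\ \limsup_{t\to\infty}|\hat q(t)-q(t)|.$$
The symbol $\asymp$ denotes equality up to positive factors bounded above and below independently of $\varepsilon$.

**Proposition 5.** *Let $\beta>n$ and $0<\lambda\le1/2$, and let $L$ be large enough in terms of $n$ and $\beta$. As $\varepsilon\to0$,*
$$\mathcal E_\delta\asymp\varepsilon^\kappa,\qquad\mathcal E_{\theta_i}\asymp\varepsilon^{\kappa_i}\ \ (1\le i\le n),\qquad\mathcal E_{x_{i+1}}\asymp\varepsilon^{\kappa_i}\ \ (1\le i<n).$$
*For the whole vector $(x,\theta,B,\delta)$, the minimax error is of order $\varepsilon^{\kappa_n}$. The observer of Corollary 1 attains all these orders simultaneously.*

*Proof.* The upper bounds follow from Corollary 1 with $u_c=0$, $\rho=1/(2n)$ and $M=L$. The component $x_1$ is covered by (18). For the lower bounds, fix a strategy. We construct two plants in $\mathcal P$ that give it the same measurements. Here $C$ depends only on $n$ and $\beta$.

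*Step 1: the reference plant.* Take $\theta_i=-\binom ni$, so that $F$ has characteristic polynomial $(s+1)^n$. Take $B=\mathbf e_{n-1}$, or $B=1$ if $n=1$. For $n\ge2$ we have $R=[\mathbf e_{n-1}\ \cdots\ \mathbf e_1\ \theta]$. In all cases $|\det R|=1$.

Let $\delta$ be constant, and start at the equilibrium $x_i=\binom n{i-1}\delta$. Choose $\delta$, depending only on $n$, so large that $y\ge1$ and $x_n\ge1$ for every input with $|u|\le1$.

Run the strategy on this plant without noise, and call the resulting signals $u,x,y$. Extend them to $t<0$ by the equilibrium. Since $\mathbf e_n$ is orthogonal to $B,\dots,F^{n-2}B$, we have $\|x_n\|_n\le C$, as in Proposition 4(i).

*Step 2: an equivalent plant.* Define $h$ and $H$ by $h^{\beta+n}=\varepsilon$ and $H^{\beta+n-1}=h^{\beta-n}$. Then $H\to0$ and $h/H\to0$. For a small constant $\gamma>0$, put
$$c(t):=\gamma H^{\beta+n-1}\cos(t/H).$$
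This function satisfies $\|c\|_{\beta+n-1}\le C\gamma$ and $|c|\le\gamma h^{\beta-n}$.

Apply Lemma 2 with $p=c\,\mathbf e_n$. The nonzero entries of the vectors $T_j$ are
$$T_{ij}=-\binom{n-j-1}{n-i}(-D)^{i-j-1}c,\qquad0\le j<i\le n.$$
Each is a sinusoid with amplitude between $\gamma H^{\beta+n-i+j}$ and $C\gamma H^{\beta+n-i+j}$. The new plant has output $y$, and
$$\theta_i'-\theta_i=-T_{i0}+\sum_{1\le j<i}T_{ij}\theta_j,\qquad x_i'-x_i=\sum_{1\le j<i}T_{ij}x_j,\qquad\delta'-\delta=-cx_n. \tag{20}$$
Moreover, $\|\theta_i'-\theta_i\|_{\beta+n-i}+\|B_i'-B_i\|_{\beta+n-i}\le C\gamma$. For small $\gamma$, therefore, $|\det R'|\ge1/2$, and $F':=A+\theta'\mathbf e_1^\top$ shares a strict quadratic Lyapunov function with $F$.

*Step 3: moving the rough part of $\delta'$ into the noise.* The signal $\delta'$ need not satisfy A1. By Lemma 3 we can write $cx_n=g+\zeta^{(n)}$, where
$$\|g\|_\beta\le C\gamma,\qquad|\zeta^{(j)}|\le C\gamma h^{\beta+n-j}\quad(0\le j\le n).$$
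Let $\dot\chi=F'\chi+\theta'\zeta$ with $\chi(0)=0$, and put $w:=\mathrm{col}(\zeta,\dots,\zeta^{(n-1)})+\chi$. Then
$$\dot w=F'w+\mathbf e_n\zeta^{(n)},\qquad|w_i|\le C\gamma h^{\beta+n+1-i}.$$
So $x'':=x'+w$ solves (1) with parameters $\theta',B'$, input $u$ and perturbation $\delta'':=\delta-g$.

Fix $\gamma$ small enough that also $|w_1|\le\varepsilon$. For large $L$, both this plant and the reference plant belong to $\mathcal P$. The state bound comes from the common Lyapunov function. With the noise $\nu=-w_1$, the measured output of the second plant is $y$. The strategy therefore produces the same input and the same estimates for both.

*Step 4: separation.* For small $H$, the terms $-T_{i0}$ and $T_{i1}y$ dominate the first two expressions in (20) at their peaks. Recall that $y,x_n\ge1$. The corrections $w_i$ and $\zeta^{(n)}$ are of smaller order, since $h/H\to0$. Consequently, for small $\varepsilon$,
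$$\limsup_{t\to\infty}|\theta_i'-\theta_i|\ge\tfrac\gamma2H^{\beta+n-i},\qquad
\limsup_{t\to\infty}|x_{i+1}''-x_{i+1}|\ge\tfrac\gamma2H^{\beta+n-i}\quad(i<n),$$
and
$$\limsup_{t\to\infty}|\delta''-\delta|\ge\tfrac\gamma2H^{\beta+n-1}.$$
For each signal, the common estimate errs by at least half of this amount on one of the two plants. Finally, $H^{\beta+n-i}=\varepsilon^{\kappa_i}$ and $\kappa_1=\kappa$. ∎

**Remark 3.** Estimating the $n$-th derivative of a signal of smoothness $\beta+n$ has the classical error order $\varepsilon^{\beta/(\beta+n)}$. Proposition 5 shows that not knowing the parameters replaces the numerator $\beta$ by $\beta-n$.

## 6 Summary of the Adaptive Observer Design

**Data:** the order $n$ and the signals $u$ and $y_\nu$.

**Tuning parameters:** $N,\rho,h,H,\lambda$. Use Corollary 1 for noisy data, and the schedule (19) with its acceptance rule for exact convergence.

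**Probing signal:** (2).

**State equations:** the filters (6) and (15), and the observer (16).

**Algebraic equations:** (7), (8) and (14).

## 7 Example

The following example is analytical. Let $n=2$ and $B(t)=\mathrm{col}(\cos\omega t,\sin\omega t)$. Let $\theta_1,\theta_2,\delta$ be arbitrary smooth functions of a trajectory on the Lorenz attractor. None of this structure is given to the observer.

The high-frequency gain changes sign, and the frozen-time zero $-\tan\omega t$ sweeps the whole real axis. From (3),
$$\det R=\theta_2\cos^2\omega t-\theta_1\sin\omega t\cos\omega t-\sin^2\omega t-\omega.$$
Hence A3 holds whenever $\omega>\sup(|\theta_1|+|\theta_2|)$. By Proposition 3, with $u_c=0$ and no noise, two probing sinusoids recover both states and all five unknown signals, whether or not the plant is stable.

Suppose now that the state is bounded and the output is noisy. Take $\beta=4$ and $N=6$. Then $h=\varepsilon^{1/6}$ and $H\asymp\varepsilon^{1/15}$. The errors in $\delta,x_2,\theta_1,B_1$ are $O(\varepsilon^{1/3})$, and those in $\theta_2,B_2$ are $O(\varepsilon^{4/15})$. Since A1 holds here for every $\beta$, any exponent below one can be reached by raising the filter order.

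## 8 Concluding Remarks

For the plant (1), probing and controllability can replace all models of the parameters and the perturbation. On the smoothness scale of A1, exact recovery with bounded inputs is possible precisely when $\beta>n$. For uniformly controllable plants with bounded state, we have also determined the best order of accuracy under bounded noise.

Three questions are not settled here. The threshold is forced by the perturbation, and we do not know whether the extra $n-i$ derivatives required of $\theta_i$ and $B_i$ are necessary. The bounds on the individual components of $B$ are not claimed to be optimal. Finally, the filters (5) were chosen to keep the proof short, and their constants may be large.

## References

[1] A. Pyrkin, A. Bobtsov, R. Ortega and A. Isidori, An adaptive observer for uncertain linear time-varying systems with unknown additive perturbations, arXiv:2112.05497, 2021.

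[2] A. Bobtsov, R. Ortega, B. Yi and N. Nikolaev, Adaptive state estimation of state-affine systems with unknown time-varying parameters, *International Journal of Control*, doi:10.1080/00207179.2021.1913647, 2021.

[3] R. Ortega, A. Bobtsov, A. Pyrkin and O. Zarina, An algebraic observer for state-affine systems, arXiv:2609.24339, 2026.

[4] C. Yuan and M. Zhou, Delay-enabled adaptive learning of time-varying parameters, arXiv:2610.20322, 2026.

[5] A. Glushchenko and K. Lastochkin, Estimation of unknown parameters in presence of perturbations and noises with application to GPEBO design, arXiv:2604.21384, 2026.

[6] L. A. Zadeh, Frequency analysis of variable networks, *Proc. IRE*, vol. 38, 1950.

[7] J. Lataire and R. Pintelon, Frequency-domain weighted non-linear least-squares estimation of continuous-time, time-varying systems, *IET Control Theory and Applications*, vol. 5, 2011.

[8] D. E. Miller, A new approach to model reference adaptive control, *IEEE Trans. Automatic Control*, vol. 48, 2003.

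[9] P. Combes, A. K. Jebai, F. Malrait, P. Martin and P. Rouchon, Adding virtual measurements by signal injection, *Proc. American Control Conference*, 2016.

[10] P. Ioannou and J. Sun, *Robust Adaptive Control*, Prentice-Hall, 1996.

[11] S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, *IEEE Trans. Automatic Control*, vol. 62, 2017.

[12] L. K. Vasiljevic and H. K. Khalil, Error bounds in differentiation of noisy signals by high-gain observers, *Systems and Control Letters*, vol. 57, 2008.

[13] C. A. Micchelli and T. J. Rivlin, A survey of optimal recovery, in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[14] L. M. Silverman and H. E. Meadows, Controllability and observability in time-variable linear systems, *SIAM J. Control*, vol. 5, 1967.

[15] L. Hörmander, The boundary problems of physical geodesy, *Arch. Rational Mech. Anal.*, vol. 62, 1976.

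## Appendix A: An Auxiliary Lemma on Filters

The signals below may depend on $h$. Filters are evaluated at a time $t\ge\sqrt h$, and $O(h^\sigma)$ means a bound $CMh^\sigma$. The constant may also depend on the filter and on $\sigma$, but not on $h$, $t$ or $\rho$. Since $t/h\ge h^{-1/2}$, filter transients are $O(h^\sigma)$ for every $\sigma$. We denote them by $O(h^\infty)$.

Three identities will be used. Direct integration gives
$$G[v_k]=G(\iota k)v_k+O(h^\infty). \tag{A.1}$$
If $f=O(1)$ is absolutely continuous and $sG$ is strictly proper, integration by parts gives
$$hG[\dot f]=(sG)[f]+O(h^\infty). \tag{A.2}$$
The derivative $G^{(l)}$ has impulse response $(-\tau)^lg(\tau)$. For $f=O(1)$ and $\|c\|_\sigma\le C$, Taylor expansion of $c(t-h\tau)$ therefore gives the higher-order swapping formula
$$G[cf]=\sum_{l<\sigma}\frac{h^lc^{(l)}(t)}{l!}\,G^{(l)}[f]+O(h^\sigma). \tag{A.3}$$

Let $\Lambda$ be a finite set of integers containing $0$. Call a filter *$m$-null* if it vanishes to order at least $m$ at every point $\iota k$, $k\in\Lambda$. Write $f\in\mathcal S^\sigma_\Lambda$ if $f=O(1)$ on $[0,t]$ and
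$$G[f](t)=O\big(h^{\min(m,\sigma)}\big)$$
for every integer $m\ge0$ and every $m$-null filter $G$. These classes are linear, and they shrink as $\sigma$ grows.

**Lemma 1.** *Let $\sigma\geq0$ and $\|c\|_\sigma\le C$.*

*(a) The class $\mathcal S^\sigma_\Lambda$ contains $v_k$ for each $k\in\Lambda$, and every signal that is uniformly $O(h^\sigma)$.*

*(b) If $f\in\mathcal S^\sigma_\Lambda$, then $cf\in\mathcal S^\sigma_\Lambda$.*

*(c) If $f=O(1)$ is absolutely continuous and $\dot f\in\mathcal S^\sigma_\Lambda$, then $f\in\mathcal S^{\sigma+1}_\Lambda$.*

*For the remaining claims, let $\Lambda=\{-n,\dots,n\}$ and $k,l\in\Lambda$. Let $0\le r\le n$ be an integer with $r<\sigma\le N$.*

*(d) If $f\in\mathcal S^\sigma_\Lambda$, then*
$$(s^rG_k)[cf]=\sum_{j=0}^r\binom rjh^jc^{(j)}\,(s^{r-j}G_k)[f]+O(h^\sigma).$$

*(e) With $M=1$ in the error terms,*
$$h^{-r}(s^rG_k)[c]=\mathbf 1_{k=0}\,c^{(r)}+O(h^{\sigma-r}),\qquad G_k[cv_l]=\mathbf 1_{k=l}\,cv_k+O(h^\sigma).$$

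*Proof.* Claim (a) follows from (A.1) and the stability of $G$.

For (b), let $G$ be $m$-null. Then $G^{(j)}$ is $\max(m-j,0)$-null. Each term of (A.3) is therefore $O(h^{\min(m,\sigma)})$.

For (c), the case $m=0$ is immediate. If $m\ge1$, then $G/s$ is an $(m-1)$-null filter, because $0\in\Lambda$. By (A.2),
$$G[f]=h\,(G/s)[\dot f]+O(h^\infty)=O\big(h^{\min(m,\sigma+1)}\big).$$

For (d), apply (A.3) to $s^rG_k$. By the Leibniz rule and (5), the difference $(s^rG_k)^{(j)}-(s^r)^{(j)}G_k$ is $(N-j)$-null. Its contribution is $O(h^{j+\min(N-j,\sigma)})$, hence $O(h^\sigma)$. The remaining terms form the stated sum.

Claim (e) follows from (d) and (A.1), first with $f=v_0$, and then with $f=v_l$ and $r=0$. ∎

## Appendix B: Lemmata for the Lower Bounds

The first lemma moves an arbitrary linear function of the state from the perturbation into the parameters.

**Lemma 2.** *Let $p(t)\in\mathbb R^n$ be smooth. Define*
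$$T_j:=-\sum_{l=j+1}^n(A-D)^{l-j-1}(\mathbf e_np_l)\quad(0\le j\le n),\qquad T:=[T_1\ \cdots\ T_n].$$
*If $x$ solves (1), then $x':=(I+T)x$ solves (1) with the same input and output, and with*
$$\theta':=(I+T)\theta-T_0,\qquad B':=(I+T)B,\qquad\delta':=\delta-p^\top x.$$
*If $p\not\equiv0$, then $\theta'\not\equiv\theta$.*

*Proof.* The first $j$ entries of $T_j$ vanish. Hence $x_1'=x_1$ and $T\mathbf e_n=0$. The recursion $T_{j-1}=AT_j-\dot T_j-\mathbf e_np_j$ is, column by column, the identity
$$\dot T+TA-AT=-\mathbf e_np^\top-T_0\mathbf e_1^\top.$$
Therefore
$$\dot x'-Ax'=(\dot T+TA-AT)x+(I+T)(\theta y+Bu)+\mathbf e_n\delta=\theta'y+B'u+\mathbf e_n\delta'.$$

Let $l$ be the largest index with $p_l\not\equiv0$. Entry $n-l+1$ of $T_j$ vanishes for $j\ge1$, and equals $-p_l$ for $j=0$. Thus $\theta'_{n-l+1}-\theta_{n-l+1}=p_l$. ∎

**Lemma 3.** *Let $\beta>n$ and $0<h\le1$. Let $\eta,c:\mathbb R\to\mathbb R$ satisfy $\|\eta\|_n\le K$, $\|c\|_\beta\le\gamma$ and $|c|\le\gamma h^{\beta-n}$. Then $c\eta=g+\zeta^{(n)}$, where*
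$$\|g\|_\beta\le C\gamma K,\qquad|\zeta^{(j)}|\le C\gamma Kh^{\beta+n-j}\quad(0\le j\le n),$$
*and $C$ depends only on $n$ and $\beta$.*

*Proof.* By scaling, take $\gamma=K=1$. Choose a smooth $\phi$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil+n$. Put $\phi_h(t):=h^{-1}\phi(t/h)$. We use the following standard estimates, valid for $0\le\sigma\le\beta$ (see [15, Appendix A]):
$$\|\phi_h*f\|_\beta\le Ch^{\sigma-\beta}\|f\|_\sigma,\qquad\|f-\phi_h*f\|_0\le Ch^\sigma\|f\|_\sigma,$$
$$\|f_1f_2\|_\beta\le C\big(\|f_1\|_0\|f_2\|_\beta+\|f_1\|_\beta\|f_2\|_0\big).$$

Split $c\eta=f_1+f_2$, with $f_1:=c\,(\phi_h*\eta)$. The estimates give $\|f_1\|_\beta\le C$ and $|f_2|\le Ch^\beta$. Hence $g:=\phi_h*(c\eta)$ satisfies $\|g\|_\beta\le C$.

Let $\psi$ be the $n$-fold primitive, taken from $-\infty$, of the Dirac mass at zero minus $\phi$. By the moment conditions, each $\psi^{(j)}$ with $j\le n$ is a finite measure supported in $[-1,1]$ that annihilates polynomials of degree below $\beta$.

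Put $\zeta:=h^n\psi_h*(c\eta)$, with $\psi_h$ scaled like $\phi_h$. Then $\zeta^{(n)}=c\eta-g$, and
$$\zeta^{(j)}=h^{n-j}\,(\psi^{(j)})_h*(f_1+f_2).$$
The convolution with $f_1$ is at most $Ch^\beta$, by Taylor's formula. The convolution with $f_2$ is at most $Ch^\beta$, by the bound on $f_2$. This proves the claim. ∎
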